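# Graph Polynomials of Degree $d$ Determine Every Graph up to Edit Distance $\tilde O(1/d)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Puny et al. (2023) proposed to grade graph neural networks (GNNs) by the degree of the equivariant polynomials they compute. We determine, up to logarithmic factors, how much of a graph each level of this hierarchy sees. If two simple graphs on $n$ nodes agree on all invariant polynomials of degree at most $d$, then after relabeling they differ in at most an $O(\log^4 n\,\log^6 d/d)$ fraction of their entries. The same holds for node-valued and edge-valued polynomials, and a lower bound of order $1/d$ shows that the rate is optimal. The theorem makes no assumption on the graphs and holds in edit distance, which dominates cut distance. Arguments based on sampling $k$ nodes are limited to the rate $k^{-1/2}$. We pass this limit with a polynomial estimator that locates any of $N$ probability distributions to accuracy $\eta$ in degree $O(\log N/\eta)$. As a consequence, polynomial features of degree $d$ approximate every edit-Lipschitz graph function with error $\tilde O(1/d)$.

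## 1. Introduction

The expressive power of GNNs is usually measured against the Weisfeiler-Lehman (WL) hierarchy (Xu et al., 2019; Morris et al., 2019). Puny et al. (2023) introduced a second scale. They gave a basis $P_H$ of the equivariant graph polynomials, indexed by multigraphs $H$, and ranked models by the degree up to which they compute this basis. They also showed how to reach any prescribed degree by adding polynomial features, and observed that test error falls as the degree grows.

It is much less clear what a given degree guarantees. At the top of the hierarchy, an argument of Müller (1977) shows that degree about $n\log_2 n$ separates all graphs on $n$ nodes. Below that level, the standard general guarantee is the inverse counting lemma of Borgs et al. (2008). It places graphs with the same polynomials of degree at most $d$ within cut distance $O(1/\sqrt{\log d})$. This decay is very slow. The cut distance is also too weak for many purposes, since any two independent random graphs are close in it.

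This paper finds the *resolution* of the polynomial hierarchy: the largest edit distance between two graphs that degree $d$ cannot tell apart.

First, we prove that the resolution is $1/d$ up to logarithmic factors, for all degrees up to a constant fraction of $n$. In particular, polylogarithmic degree already determines every graph up to $o(n^2)$ edge changes.

Second, we develop the tool behind this rate. To align two graphs, one must compare the proportions of nodes of various types. Estimating a proportion to accuracy $\eta$ takes $\eta^{-2}$ random samples. We show that polynomials need degree only about $\eta^{-1}$, however many types there are.

Third, we deduce worst-case approximation rates for graph models with polynomial features, for both invariant and equivariant tasks.

## 2. The Resolution of Graph Polynomials

A simple graph on $[n]=\{1,\dots,n\}$ is a symmetric matrix $X\in\{0,1\}^{n\times n}$ with zero diagonal. A multigraph $H=([m],E)$ defines the invariant polynomial
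$$P_H(X)=\sum_{j_1,\dots,j_m\in[n]}\ \prod_{(r,s)\in E}X_{j_rj_s}$$
of degree $|E|$. If two nodes of $H$, possibly equal, are marked as outputs, then fixing their indices to $a$ and $b$ gives the entry $P_H(X)_{ab}$ of an equivariant polynomial. These are the basis elements of Puny et al. (2023). Throughout, $\log=\log_2$, and $C,c$ are positive absolute constants that may change from line to line.

**Definition 2.1.** Graphs $X,X'$ on $[n]$ are *$d$-equivalent* if $P_H(X)=P_H(X')$ for all invariant basis elements of degree at most $d$. For $g\in S_n$, a pair $(u,v)$ is an *error* of $g$ if $X_{uv}\ne X'_{g(u)g(v)}$. The *edit distance* $\mathrm{dist}(X,X')$ is the least number of errors of any $g$, divided by $n^2$.

### 2.1 Upper and lower bounds

**Theorem 2.2 (Resolution).** *Let $n\ge4$, $d\ge2$ and*
$$\varepsilon=\varepsilon(n,d)=C\,\frac{\log^4 n\,\log^6 d}{d}.$$

1. *If $X,X'$ are $d$-equivalent, then some $g\in S_n$ has at most $\varepsilon n^2$ errors.*
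2. *Let $(a,b)$ and $(a',b')$ be both diagonal or both off-diagonal. Suppose that $P_H(X)_{ab}=P_H(X')_{a'b'}$ for all equivariant basis elements of degree at most $d$. Then some $g$ with $g(a)=a'$ and $g(b)=b'$ has at most $\varepsilon n^2$ errors, none of which involves $a$ or $b$.*

*In both cases $g$ can be chosen so that, for every $\gamma\in(0,1]$, deleting at most $\gamma n$ nodes leaves at most $\varepsilon n/\gamma$ errors in each row.*

**Theorem 2.3 (Lower bound).** *For all $d\ge1$ and $n\ge Cd$ there are $d$-equivalent graphs on $[n]$ with $\mathrm{dist}(X,X')\ge c/d$. For every relabeling, a discrepancy of $cn^2/d$ edges occurs inside a single node set, so the bound also holds in cut norm.*

Theorem 2.2 is proved in Appendices A–D. Theorem 2.3 uses a standard parity construction and is proved in Appendix E.

### 2.2 Polynomial estimators

The main ingredient does not mention graphs.

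**Theorem 2.4 (Polynomial estimator).** *Let $\Omega$ have $N\ge2$ elements, and let each $y\in\Omega$ carry a probability vector $w(y)=(w_\tau(y))_\tau$ on a common finite alphabet. For every $\eta\in(0,1]$ there are functions $q_z:\Omega\to[0,\infty)$, $z\in\Omega$, each a polynomial in $w$ of degree at most $C\log N/\eta$, with the following property. For every $y\in\Omega$, the sum $W(y)=\sum_zq_z(y)$ satisfies*
$$1\le W(y)\le N^{25},\qquad \sum_z \frac{q_z(y)}{W(y)}\,\|w(y)-w(z)\|_1^2\le\eta^2 .$$

One can read $q_z(y)/W(y)$ as the probability of answering $z$ when the truth is $y$. The price of the low degree is the normalizer $W$, which is not constant.

*Proof idea for Theorem 2.4.* Polynomials span at most $N$ dimensions on $\Omega$. So there is a window of about $1/\eta$ consecutive degrees in which their dimension at most doubles. We average the reproducing kernels over this window. Multiplication by $w_\tau$ raises degree by one, so it nearly commutes with the averaged kernel. This forces the kernel to concentrate on pairs with close vectors $w$. Linear programming duality turns this average statement into one that holds at every $y$.

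*Proof idea for Theorem 2.2.* A tuple of *anchor* nodes sorts all nodes into types by adjacency. With $\tilde O(1/\delta)$ well-chosen anchors, the types determine the graph up to $\delta n$ errors per row. There are only $N=\exp(\tilde O(1/\delta))$ such tuples. In degree $d$, Theorem 2.4 therefore matches the type frequencies of the two graphs to accuracy $\tilde O(1/(\delta d))$.

We match nodes from fine scales $\delta$ to coarse ones. A $\tilde O(1/(\delta d))$ fraction of the nodes is left over at scale $\delta$, and matching such a node at scale $2\delta$ costs $\tilde O(\delta n)$ errors. Every scale thus contributes $\tilde O(n^2/d)$ errors.

The difficulty is that $W$ biases the choice of anchors, and the bias from fine scales can spoil the anchors of coarse scales. We use polynomial weights that confine the damage to a small set of nodes. We then repair that set with further anchors, which the finer scales never read.

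### 2.3 Generalizations and discussion

**Decks.** The multiset of induced $k$-node subgraphs determines all invariant $P_H$ of degree at most $k/2$. By Theorem 2.2 it determines the graph up to edit distance $\tilde O(1/k)$.

**Exact values are essential.** Take a clique on $n/2$ nodes and a clique on $(1/2+\eta)n$ nodes, both padded with isolated nodes. Their distance is of order $\eta$, but their random $k$-node subgraphs have nearly the same law when $k\ll\eta^{-2}$. So no argument that tolerates a small constant error in total variation can beat $k^{-1/2}$.

**Some dependence on $n$ is necessary.** If $(2d)^{2d+1}\le n$, there are only $2^{O(n\log n)}$ classes of $d$-equivalence. A ball of radius $0.1$ in edit distance contains at most a $2^{-cn^2}$ fraction of all labeled graphs. For large $n$, some class therefore has diameter above $0.1$.

## 3. Approximation Power of Graph Models

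Call an invariant function $f$ *Lipschitz* if $|f(X)-f(X')|\le\mathrm{dist}(X,X')$. Examples are the maximum cut and the minimum bisection, divided by $n^2$, and the distance to any graph property. Call an equivariant $f$ Lipschitz if $|f(X)_{ab}-f(X')_{ab}|\le n^{-2}\|X-X'\|_1$ whenever $X$ and $X'$ agree in rows $a$ and $b$. Here $\|\cdot\|_1$ is the entrywise norm.

**Corollary 3.1.** *On simple graphs with $n$ nodes, every invariant Lipschitz function is within $\varepsilon(n,d)$ of a function of the invariant basis elements of degree at most $d$. Every equivariant Lipschitz function is within $\varepsilon(n,d)$ of an entrywise function of the equivariant ones, with one function on the diagonal and one off it. For $n\ge Cd$, some invariant Lipschitz function admits no such approximation with error below $c/d$.*

*Proof.* For each feature vector that occurs, choose one graph (and entry) that produces it, and output the value of $f$ there. Theorem 2.2 bounds the error. For the last claim take $f=\mathrm{dist}(X,\cdot)$ with $X$ from Theorem 2.3. ∎

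The basis elements are integers on simple graphs, so it is enough to compute them within $1/4$. The domain is finite, so a multilayer perceptron can realize the final function. Hence any model that is polynomial expressive up to degree $d$, in the sense of Puny et al. (2023), attains this error when followed by such a readout. We make no claim about the size of the readout.

## 4. Related Work

**Exact separation.** Homomorphism counts determine a graph (Lovász, 1967). The degree bound $n\log n$ comes from the counting argument of Müller (1977) and Alon et al. (1989), and Lemma A.1 below is a form of that argument. Grochow and Urisman (2026) relate separating invariants to subgraph counts. For real edge weights, Thiéry (2000) studies generating sets, and Hordan et al. (2026) bound the separating degree between orders $n^2$ and $n^3$. These degree bounds concern the top of the hierarchy.

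**Quantitative expressiveness.** The inverse counting lemma (Borgs et al., 2008) is independent of $n$ and tolerates small errors in the counts. Theorem 2.2 needs exact counts and loses powers of $\log n$, but gives the optimal exponent in a stronger metric. Böker et al. (2023) study metrics adapted to message passing, and Zhang et al. (2024) identify the patterns that various architectures count.

**Approximate isomorphism.** Aligning graphs through a few anchors appears in Arora et al. (2002). Fischer and Matsliah (2008) compare the resulting type frequencies by sampling. Our lower bound combines the parity symmetry of Cai et al. (1992) with the conflict graph of Feige et al. (1996), in the manner of O'Donnell et al. (2014). We claim no novelty for that construction.

**Tools.** On an interval, $k$ equal moments force Wasserstein distance $O(1/k)$; see Kong and Valiant (2017). Theorem 2.4 is an analogue for finite sets of distributions on an arbitrary alphabet. Its proof uses de la Vallée Poussin means of Christoffel–Darboux kernels; see Simon (2008) for these kernels. Lemma C.2 uses the Hölder argument of Arikan (1996), and Lemma C.3 uses the greedy method of Kleitman and Winston (1982).

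## 5. Conclusions

Degree $d$ of the polynomial hierarchy determines every simple graph up to a $\tilde O(1/d)$ fraction of its entries, and this is optimal up to logarithmic factors. The degree of a model therefore translates directly into an approximation guarantee.

We have not optimized the logarithms, and their correct power is open. The proof is not constructive, and we do not know whether the relabeling can be found efficiently. It would also be interesting to extend the theorem to real edge weights.

## Appendix A. From Polynomials to Sample Statistics

**General setup.** Fix $X,X'$ as in Theorem 2.2, on disjoint copies $V,V'$ of $[n]$. Put $L=\log n\ge2$, and let $Y$ stand for either graph.

We treat both parts of the theorem together by coloring the nodes. In part 1 all nodes have the same color. In part 2 the color of $v\in V$ is $(\mathbf 1[v=a],\mathbf 1[v=b],X_{av},X_{bv})$, and likewise on $V'$. We seek a color-preserving bijection $g:V\to V'$ with few errors.

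For a tuple $U=(u_1,\dots,u_k)$, with repetitions allowed, let $Y[U]$ be the Boolean vector of all entries $Y_{u_iu_j}$ and all color bits of the $u_i$.

**Lemma A.1.** *If $kL<d$, then $X[U]$ and $X'[U]$ have the same law for uniform $U\in[n]^k$.*

*Proof.* Take a monomial of degree at most $d$ in the coordinates of $Y[U]$, and sum it over $U$. Identify the indices that the monomial forces to equal an output node. The sum is then zero, or a power of $n$ times a basis element of degree at most $d$. So the difference $f$ of the two laws is orthogonal to all such monomials.

A nonzero function on a Boolean cube with this property has support of size at least $2^{d+1}$. This is clear for $d=0$. For $d>0$, choose a coordinate $x$ that is not constant on the support, and apply induction to $xf$ and $(1-x)f$. Our $f$ has support of size at most $2n^k<2^{d+1}$, so $f=0$. ∎

A monomial in the color bits of one node involves at most two edges. Since $d\ge2$, each color occurs equally often in $V$ and $V'$.

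**Anchors and statistics.** Let $\Omega_r=\{X,X'\}\times[n]^r$ be the set of *anchored graphs* $\omega=(Y,T)$. It has $2n^r$ elements. The *type* $\tau(v)$ of a node over $T$ consists of its color and the vector $(Y_{vt})_{t\in T}$. Let $w_\tau(\omega)$ be the fraction of nodes of type $\tau$.

An *$m$-sample statistic* is a function on $\Omega_r$ of the form
$$p(Y,T)=\mathbb E_{U\in[n]^m}\,\phi(Y[T,U]),$$
with the same $\phi$ for both graphs. Sample sizes add under products, and a statistic of a subtuple of $T$ is a statistic of $T$. Each $w_\tau$ is a $1$-sample statistic, so a polynomial of degree $m$ in $w$ is an $m$-sample statistic. By Lemma A.1,
$$\sum_Tp(X,T)=\sum_Tp(X',T)\qquad\text{whenever }(r+m)L<d.\tag{1}$$

## Appendix B. Proof of Theorem 2.4

Let $\mathcal Q_j$ be the space of functions on $\Omega$ that are polynomials in $w$ of degree at most $j$. Put
$$D(x,y)=\|w(x)-w(y)\|_1,\qquad t=\lceil\log N\rceil+2,\qquad \ell=\lceil6/\eta\rceil .$$

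Let $\mu$ be a measure of full support on $\Omega$. Write $\Pi_j$ for the orthogonal projection of $L^2(\mu)$ onto $\mathcal Q_j$, and $k_j$ for its symmetric kernel, so that $\Pi_jf(x)=\int k_j(x,y)f(y)\,d\mu(y)$. For $J\ge0$ define
$$K=\frac1\ell\sum_{j=J}^{J+\ell-1}k_j .$$

**Lemma B.1.** *For every measure $0\le\nu\le\mu$,*
$$\iint K^2D^2\,d\nu\,d\nu\le\frac4{\ell^2}\int k_{J+\ell}(x,x)\,d\nu(x).$$

*Proof.* Give $\tilde\Omega=\{(y,\tau):w_\tau(y)>0\}$ the measure $\mu(y)w_\tau(y)$. The map $Bf(y,\tau)=f(y)$ is an isometry from $L^2(\mu)$ into $L^2(\tilde\Omega)$. Its adjoint is $B^*g(y)=\sum_\tau w_\tau(y)g(y,\tau)$.

Let $\tilde{\mathcal Q}_j$ consist of the functions that agree, for each $\tau$ separately, with a member of $\mathcal Q_j$. Let $\tilde\Pi_j$ be the projection onto it. Put $E_j=\Pi_j-\Pi_{j-1}$ and $\tilde E_j=\tilde\Pi_j-\tilde\Pi_{j-1}$, with $\Pi_{-1}=\tilde\Pi_{-1}=0$.

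We have $B\mathcal Q_j\subseteq\tilde{\mathcal Q}_j$. We also have $B^*\tilde{\mathcal Q}_j\subseteq\mathcal Q_{j+1}$, so $B$ maps $\mathcal Q_{j+1}^\perp$ into $\tilde{\mathcal Q}_j^\perp$. Checking separately on $\mathcal Q_j$, on the range of $E_{j+1}$ and on $\mathcal Q_{j+1}^\perp$ gives
$$\tilde\Pi_jB-B\Pi_j=\tilde E_jBE_{j+1}.$$
These operators have orthogonal ranges for different $j$. Hence, for every $f$,
$$\Big\|\frac1\ell\sum_{j=J}^{J+\ell-1}(\tilde\Pi_jB-B\Pi_j)f\Big\|^2\le\frac{\|\Pi_{J+\ell}f\|^2}{\ell^2}.\tag{2}$$

The average of the $\tilde\Pi_j$ acts separately on each $\tau$, with a symmetric kernel $K_\tau$ relative to $w_\tau\mu$. Set $K_\tau(x,y)=0$ if $w_\tau(x)w_\tau(y)=0$. Define
$$e_\tau(y,x)=K_\tau(y,x)w_\tau(x)-K(y,x),\qquad e(y,x)^2=\sum_\tau w_\tau(y)\,e_\tau(y,x)^2,$$
with $e\ge0$. Applying (2) to $f=\mathbf 1_x/\mu(x)$ gives
$$\int e(y,x)^2\,d\mu(y)\le\ell^{-2}k_{J+\ell}(x,x).\tag{3}$$

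By the symmetry of $K$ and $K_\tau$,
$$K(x,y)\big(w_\tau(x)-w_\tau(y)\big)=w_\tau(y)e_\tau(y,x)-w_\tau(x)e_\tau(x,y).$$
Sum absolute values over $\tau$ and use Cauchy–Schwarz to get $|K(x,y)|D(x,y)\le e(y,x)+e(x,y)$. Now square, integrate, and use $\nu\le\mu$ and (3). ∎

**Lemma B.2.** *Let $\nu$ be a probability measure on $\Omega$. Let $\nu_0$ be a measure of full support and mass at most $e^{-4t}$. There are $z\in\Omega$ and $p\in\mathcal Q_{t\ell}$ with*
$$\int p^2\big(1-D(z,\cdot)^2/\eta^2\big)\,d\nu>\int p^2\,d\nu_0 .$$

*Proof.* For $a\in[0,4t]$ let $\mu_a=\nu+e^a\nu_0$, with kernels $k_j^a$. Put $h_j(a)=\int k_j^a(x,x)\,d\nu(x)$. This is nondecreasing in $j$. We have $h_0(a)=1/\mu_a(\Omega)\ge1/2$ and $h_j(a)\le\dim\mathcal Q_j\le N$.

Let $G,G_0$ be the Gram matrices of a basis of $\mathcal Q_j$ under $\nu,\nu_0$. Then $h_j(a)=\mathrm{tr}\big(G(G+e^aG_0)^{-1}\big)$, and differentiation gives
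$$-h_j'(a)=e^a\iint (k^a_j)^2\,d\nu\,d\nu_0\ \ge0.\tag{4}$$

The numbers $H_i=h_{i\ell}(4t-4i)$, $0\le i\le t$, lie in $[1/2,N]$, and $2^t>2N$. So $H_{i+1}\le2H_i$ for some $i<t$. Put $J=i\ell$ and $h=H_i$. By monotonicity,
$$h\le h_j(a)\le2h\qquad\text{for }J\le j\le J+\ell,\quad 4t-4i-4\le a\le4t-4i .$$
By the mean value theorem, some $a$ in this interval satisfies $-\frac1\ell\sum_{j=J}^{J+\ell-1}h_j'(a)\le h/4$. Let $K$ be the averaged kernel for this $J$ and $\mu=\mu_a$. Convexity and (4) give
$$e^a\iint K^2\,d\nu\,d\nu_0\le h/4.$$

The projection of $K(x,\cdot)$ onto $\mathcal Q_J$ is $k_J(x,\cdot)$, so $\int K(x,y)^2d\mu_a(y)\ge k_J(x,x)$. Integrating against $\nu$ and subtracting the previous bound, we obtain
$$\iint K^2\,d\nu\,d\nu\ge3h/4 .$$
Lemma B.1 gives $\iint K^2D^2\,d\nu\,d\nu\le8h/\ell^2<\eta^2h/4$. Therefore
$$\iint K^2(1-D^2/\eta^2)\,d\nu\,d\nu>h/2>\iint K^2\,d\nu\,d\nu_0 ,$$
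and $p=K(z,\cdot)$ works for some $z$. ∎

**Duality.** Consider all families $(q_z)_{z\in\Omega}$ of nonnegative members of $\mathcal Q_{2t\ell}$. Each gives a pair of functions
$$A=\sum_zq_z\big(1-D(z,\cdot)^2/\eta^2\big),\qquad W=\sum_zq_z.$$
These pairs form a convex cone. Put $M=2e^{4t}\le N^{25}$. We claim that the cone meets the open convex set on which $A>1$ and $W<M$ everywhere.

Suppose it does not. Then some nonzero functional $(A,W)\mapsto\int A\,d\nu-\int W\,d\nu_1$ is nonpositive on the cone and nonnegative on the open set. The second property forces $\nu,\nu_1\ge0$ and $\nu(\Omega)\ge M\nu_1(\Omega)$. Normalize $\nu(\Omega)=1$. Let $\nu_0$ be $\nu_1$ plus the uniform measure of mass $1/M$, and take $z,p$ from Lemma B.2. The family whose only nonzero member is $q_z=p^2$ makes the functional positive, a contradiction.

So some family satisfies $1<A\le W<M$ everywhere. The inequality $A>0$ is the required error bound, and the degree is at most $2t\ell\le C\log N/\eta$. ∎

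## Appendix C. Weights That Select Good Anchors

Let $\delta,\gamma\in(0,1]$, and let $R$ be a $\{0,1\}$-valued function on pairs of types. An anchored graph $(Y,T)$ is *$(R,\delta,\gamma)$-good* if there is an *exceptional set* $E$ of at most $4\gamma n$ nodes with the following properties.

- **(G1)** For each $u\notin E$, at most $\delta n$ nodes $v\notin E$ have $Y_{uv}\ne R(\tau(u),\tau(v))$.
- **(G2)** For each node $u$, including those in $E$, there is a function $\rho_u$ on types such that at most $\delta n$ nodes $v\notin E$ have $Y_{uv}\ne\rho_u(\tau(v))$.
- **(G3)** If $v,\tilde v\notin E$ have the same type, their rows differ in at most $4\delta n$ places.

**Proposition C.1.** *Let $\Lambda\ge L^2/\delta$. There are $r\le C_0L/\delta$, a function $R$, and a nonnegative $m$-sample statistic $\chi$ on $\Omega_r$ with $m\le CL\Lambda/\gamma$, such that the following holds if $(r+m)L<d$. For each $Y$, the total weight $\sum_T\chi(Y,T)$ is positive, and at most a $4e^{-\Lambda}$ fraction of it lies on tuples that are not $(R,\delta,\gamma)$-good. Here $C_0$ is an absolute constant.*

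**A potential.** Put $\beta=1-1/L$ and
$$\Psi(\omega)=\sum_\tau w_\tau(\omega)^\beta=\frac1n\sum_vw_{\tau(v)}(\omega)^{-1/L}\in[1,2].$$
For a node $u$, let $\rho_u(\tau)$ be a most frequent value of $Y_{uv}$ among the nodes $v$ of type $\tau$. Let $M_u=\{v:Y_{uv}\ne\rho_u(\tau(v))\}$. Appending $u$ to $T$ at least halves the type class of every $v\in M_u$. Since $2^{1/L}\ge1+1/(2L)$,
$$\Psi(Y,(T,u_1,\dots,u_t))\ge\Psi(Y,T)+\frac{|M_{u_1}\cup\dots\cup M_{u_t}|}{2nL}.\tag{5}$$

The next two lemmas use the parameters of Proposition C.1.

**Lemma C.2.** *For some $r\le4L/\delta$ there is a nonzero, nonnegative $m$-sample statistic on $\Omega_r$, with $m\le CL\Lambda/\gamma$, that puts all but an $e^{-\Lambda}$ fraction of its weight on anchored graphs satisfying (G2) with $|E|\le\gamma n$.*

*Proof.* Choose $r\ge0$ and $\omega_0\in\Omega_r$ to maximize $\Psi(\omega_0)-r\delta/(4L)$. Then $r\le4L/\delta$.

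We first show that every $\omega\in\Omega_r$ with $\Psi(\omega)\ge\Psi(\omega_0)-\gamma/(4L)$ satisfies (G2). Start with $E=\emptyset$. While some $u$ has $|M_u\setminus E|>\delta n$, add $M_u$ to $E$. If this stops after $t$ steps, then $t\delta\le|E|/n$. By (5) and maximality,
$$\frac{|E|}{2nL}\le\frac{t\delta}{4L}+\frac{\gamma}{4L},$$
so $|E|\le\gamma n$.

It remains to build a statistic that behaves like a high power of $\Psi$. Put $N=|\Omega_r|$ and $\alpha=1/\beta-1\le1$. Define probability distributions on types and on $m$-tuples of types by
$$Q_\omega(\tau)=\frac{w_\tau(\omega)^\beta}{\Psi(\omega)},\qquad Q=\frac1N\sum_{\omega\in\Omega_r}Q_\omega^{\otimes m}.$$
Let $\chi(\omega)=\mathbb E_U\,Q(\tau(u_1),\dots,\tau(u_m))^{-\alpha}$. This is an $m$-sample statistic, and
$$\Psi(\omega)^{m/\beta}\le\chi(\omega)\le N\,\Psi(\omega)^{m/\beta}.$$
The upper bound follows from $Q\ge Q_\omega^{\otimes m}/N$ and $1-\alpha\beta=\beta$. The lower bound is Hölder's inequality: $\Psi^m=\sum(w^{\otimes m}Q^{-\alpha})^\beta Q^{1-\beta}\le\chi^\beta$.

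The anchored graphs with $\Psi(\omega)<\Psi(\omega_0)-\gamma/(4L)$ thus have total weight at most $N^2e^{-m\gamma/(8L)}\chi(\omega_0)$. Since $\ln N\le C\Lambda$, a suitable $m\le CL\Lambda/\gamma$ suffices. ∎

**Lemma C.3.** *For some $r\le CL/\delta$ and some $R$ there is a nonzero, nonnegative $m$-sample statistic on $\Omega_r$, with $m\le C\Lambda/\gamma$, that puts all but an $e^{-\Lambda}$ fraction of its weight on anchored graphs satisfying (G1) with $|E|\le\gamma n$.*

*Proof.* We first choose anchors $T_0$ in $X$. A random tuple of $\lceil64L/\delta\rceil$ nodes fails to separate two given rows that differ in more than $\delta n/32$ places with probability at most $n^{-2}$. So some tuple separates all such pairs. Next, append nodes $u$ with $|M_u|>\delta n/32$ one at a time, recomputing types, until none remains. By (5) this takes at most $64L/\delta$ steps. Let $r$ be the length of the resulting tuple $T_0$.

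For each type $\sigma$ that occurs, pick a node $u_\sigma$ of that type and put $R(\sigma,\tau)=\rho_{u_\sigma}(\tau)$. Put $R=0$ on pairs involving any other type. For an anchored graph in $\Omega_r$, write
$$Z(u)=\{v:Y_{uv}\ne R(\tau(u),\tau(v))\}.$$
In $(X,T_0)$, every $u$ has $|Z(u)|\le\delta n/16$.

Say that $U\in[n]^m$ *passes* if each set $Z(u_i)$ contains at most $\delta m/4$ entries of $U$. This depends only on $Y[T,U]$. Let $\chi$ be the probability of passing, with $m=\lceil C'\Lambda/\gamma\rceil$ for a large constant $C'$. Then $\delta m\ge C'L^2$, and Chernoff's bound gives $\chi(X,T_0)\ge1-ne^{-c\delta m}\ge1/2$.

Now suppose that $\omega$ satisfies (G1) for no set of size at most $\gamma n$, and that $U$ passes. Start with $A=\emptyset$. While some entry $u$ of $U$ has $|Z(u)\setminus A|>\delta n$, add $Z(u)$ to $A$. If this stops after $t$ steps, then $t\le|A|/(\delta n)\le1/\delta$. So $A$ belongs to a family of at most $(n+1)^{1/\delta}$ sets that does not depend on $U$. There are two cases.

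- **$|A|>\gamma n/2$.** The set $A$ contains at most $t\delta m/4\le m|A|/(4n)$ entries of $U$. For a fixed $A$, this has probability at most $e^{-\gamma m/8}$.
- **$|A|\le\gamma n/2$.** The tuple $U$ avoids $A^*=\{u:|Z(u)\setminus A|>\delta n\}$. We have $|A^*|>\gamma n/2$, since otherwise $E=A\cup A^*$ would satisfy (G1). For a fixed $A$, avoiding $A^*$ has probability at most $e^{-\gamma m/2}$.

All such $\omega$ together have weight at most $2n^r(n+1)^{1/\delta}e^{-\gamma m/8}$. For large $C'$ this is at most $e^{-\Lambda}/2$. ∎

*Proof of Proposition C.1.* Concatenate the anchor tuples of the two lemmas and multiply their statistics. By (1), each factor has the same total weight on $X$ and on $X'$. So on either graph each factor fails on at most a $2e^{-\Lambda}$ fraction of its weight.

Suppose that neither fails. Properties (G1) and (G2) persist when anchors are added. They therefore both hold for the union $E^0$ of the two exceptional sets, and $|E^0|\le2\gamma n$.

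By (G2), at most $2\gamma\delta n^2$ pairs with $u\in E^0$ and $v\notin E^0$ have $Y_{uv}\ne\rho_u(\tau(v))$. At most $2\gamma n$ nodes $v$ lie in more than $\delta n$ of these pairs. Add them to $E^0$ to obtain $E$. The rows of two nodes outside $E$ with the same type then differ in at most $2\delta n$ places inside $E^0$. By (G1) they differ in at most $2\delta n$ places outside $E^0$. This is (G3). ∎

## Appendix D. Proof of Theorem 2.2

Fix an integer $S\ge1$, to be chosen in Step 5. The *scales* are $\delta_i=2^{i-S}$ for $1\le i\le S$.

### Step 1: Choosing anchors in both graphs

Scale $i$ receives $i$ anchor tuples $T_{i,1},\dots,T_{i,i}$. Let $\mathbf T$ be the concatenation of all the $T_{i,s}$. Let $\mathbf T_s$ be the concatenation of those $T_{i,s'}$ with $s'\le s\le i$.

**Lemma D.1.** *If $d>C_1S^3L^42^S$ for a suitable absolute constant $C_1$, there are anchors $\mathbf T$ in $X$, anchors $\mathbf T'$ in $X'$, and functions $R_{i,s}$ such that:*

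- *(a) $(X,T_{i,s})$ and $(X',T'_{i,s})$ are $(R_{i,s},\delta_i,2^{-s})$-good for all $s\le i$;*
- *(b) $\|w(X,\mathbf T_s)-w(X',\mathbf T'_s)\|_1\le2^{-s}$ for all $s$.*

*Proof.* Put $\Lambda_s=C_2SL^2/\delta_s$ for a large constant $C_2$. Take $\chi_{i,s}$, $R_{i,s}$ and the length of $T_{i,s}$ from Proposition C.1 with parameters $(\delta_i,2^{-s},\Lambda_s)$. The tuple $\mathbf T_s$ has length at most $2C_0SL/\delta_s$, whatever the value of $C_2$.

Apply Theorem 2.4 to the set of all $(Y,\mathbf T_s)$, with $\eta=2^{-s}/(6\sqrt S)$. This gives functions $q^s_z$ with sum $W_s$. They have degree at most $CS^{3/2}L^22^S$, and
$$1\le\prod_{s'\ge s}W_{s'}\le\exp(CSL^2/\delta_s)\le e^{\Lambda_s/2}\tag{6}$$
if $C_2$ is large enough.

For $\mathbf z=(z_1,\dots,z_S)$ define
$$p_{\mathbf z}(Y,\mathbf T)=\prod_{s\le i}\chi_{i,s}(Y,T_{i,s})\ \prod_sq^s_{z_s}(Y,\mathbf T_s).$$
Each $\chi_{i,s}$ has sample size at most $CSL^32^S$. So the length of $\mathbf T$ plus the sample size of $p_{\mathbf z}$ is at most $C_1S^3L^32^S$, and (1) applies. On each graph, draw $(\mathbf T,\mathbf z)$ with probability proportional to $p_{\mathbf z}(Y,\mathbf T)$. By (1), *the law of $\mathbf z$ is the same on both graphs.*

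The law of $\mathbf T$ is proportional to $\prod\chi_{i,s}\prod W_s$. The factors $W_{s'}$ with $s'<s$ do not depend on $T_{i,s}$. Condition on all the other tuples and use (6) and Proposition C.1. This shows that $T_{i,s}$ fails to be good with probability at most $4e^{-\Lambda_s/2}$. For large $C_2$, these probabilities sum to at most $1/8$.

Given $\mathbf T$, the variable $z_s$ has law $q^s_z/W_s$. By Markov's inequality, $\|w(Y,\mathbf T_s)-w(z_s)\|_1$ exceeds $2^{-s}/2$ with probability at most $1/(9S)$.

On each graph, the probability that any of these failures occurs is therefore below $1/2$. So for some $\mathbf z$ of positive probability, the two conditional failure probabilities sum to less than $1$. For this $\mathbf z$, choose anchors without failure on each graph. They satisfy (a), and (b) follows from the triangle inequality. ∎

Fix these anchors. Let $E_{i,s}\subseteq V\cup V'$ be the union of the two exceptional sets in (a).

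### Step 2: One label for each scale

The tuple $T_{i,1}$ is read by every estimator up to scale $i$, but its exceptional set may be large. The tuple $T_{i,i}$ has a small exceptional set, but finer estimators do not read it. The next lemma combines the advantages of both.

**Lemma D.2.** *For each $i$ there is a labeling $\lambda_i$ of $V\cup V'$ with the following properties.*

- *(a) For each $s\le i$, outside a set of at most $C2^{-s}n$ nodes, $\lambda_i$ equals a function of the type over $\mathbf T_s$ or $\mathbf T'_s$. The function is the same on both graphs. For $s=i$ this holds at every node.*
- *(b) If $v,\tilde v\notin E_{i,i}$ lie in the same graph and have the same label, their rows differ in at most $8S\delta_in$ places.*
- *(c) For each node $u$ of $Y$ there is a function $\rho_u$ on labels such that at most $4S\delta_in$ nodes $v\notin E_{i,i}$ of $Y$ have $Y_{uv}\ne\rho_u(\lambda_i(v))$.*

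*Proof.* Write $E_s=E_{i,s}$, and let $\tau_s$ be the type over $T_{i,s}$ or $T'_{i,s}$. An *$s$-cell* is the set of all nodes of $V\cup V'$ with a given value of $(\tau_1,\dots,\tau_s)$. For $2\le s\le i$, *flag* an $s$-cell if, in at least one of the two graphs, more than half of its nodes lie in $E_{s-1}\cup E_s$. Let $F_s$ be the union of the flagged $s$-cells.

The cells flagged on account of one graph contain at most $24\cdot2^{-s}n$ nodes of that graph. By Lemma D.1(b), they contain at most $25\cdot2^{-s}n$ nodes of the other. So $|F_s|\le C2^{-s}n$.

Let $\sigma(v)$ be the largest $s$ with $v\in F_s$, or $1$ if there is none. Define
$$\lambda_i(v)=\big(\sigma(v),\tau_{\sigma(v)}(v)\big).$$
Outside $\bigcup_{s'>s}F_{s'}$, this is determined by $(\tau_1,\dots,\tau_s)$. That proves (a).

Let $v\notin E_i$ and put $v_i=v$. For $\sigma(v)<s\le i$, the $s$-cell of $v$ is not flagged. Choose $v_{s-1}$ uniformly among the nodes of this cell that lie in the graph of $v$ and outside $E_{s-1}\cup E_s$. Then:

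- for $\sigma(v)<s\le i$, the nodes $v_s$ and $v_{s-1}$ lie outside $E_s$ and have the same $\tau_s$;
- the node $v_{\sigma(v)}$ lies outside $E_{\sigma(v)}$ and has the same $\tau_{\sigma(v)}$ as $v$.

For (b), apply (G3) along the chains of $v$ and $\tilde v$, and once more between their ends. This uses fewer than $2S$ applications.

For (c), let $\rho_{u,s}$ be the function that (G2) provides for the $s$-th tuple, and put $\rho_u(s,\tau)=\rho_{u,s}(\tau)$. Suppose $Y_{uv}\ne\rho_u(\lambda_i(v))$. Then for every outcome of the random choices there is an $s$ such that $v_s$ or $v_{s-1}$ is one of the at most $\delta_in$ exceptions to $\rho_{u,s}$. Each choice is made from at least half of a cell. So for each $s$ and each node $x$, the expected number of $v$ with $v_s=x$ is at most $2$. The number of such $v$ is therefore at most $4S\delta_in$. ∎

### Step 3: The bijection

For $1\le s\le S+1$, let $\kappa_s(v)$ consist of the color of $v$ and the labels $\lambda_s(v),\dots,\lambda_S(v)$. For $s=1,\dots,S+1$ in turn, match as many of the remaining nodes of $V$ as possible to remaining nodes of $V'$ with the same $\kappa_s$. Colors occur equally often in both graphs, so this ends with a color-preserving bijection $g$.

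Pairs matched before round $s$ also agree on $\kappa_s$. So the number of nodes of $V$ still unmatched after round $s$ is half the $\ell_1$ distance between the two histograms of $\kappa_s$. By Lemma D.2(a), outside $CS2^{-s}n$ nodes, $\kappa_s$ is a function of the type over $\mathbf T_s$ or $\mathbf T'_s$. Lemma D.1(b) now gives
$$\#\{v\in V:\lambda_s(v)\ne\lambda_s(g(v))\}\le CS2^{-s}n.\tag{7}$$

### Step 4: Counting errors

Fix $i$. By Lemma D.1(b), there is an injection $\pi$ into $V'$, defined on all but $2^{-i}n$ nodes of $V$, that preserves types over $\mathbf T_i$ and $\mathbf T'_i$. In particular, $\pi$ preserves $\lambda_i$ and the type over the last tuple of scale $i$.

Let $A_i$ be the set of $v\in V$ such that $\pi(v)$ is defined, $\lambda_i(g(v))=\lambda_i(v)$, and none of $v,\pi(v),g(v)$ lies in $E_{i,i}$. By (7), $|V\setminus A_i|\le CS2^{-i}n$.

For $u,v\in A_i$, consider the equalities
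$$X_{uv}=X'_{\pi(u)\pi(v)}=X'_{g(u)\pi(v)}=X'_{g(u)g(v)}.$$
Fix $u$. The first fails for at most $2\delta_in$ nodes $v$, by (G1) on both graphs with their common function $R_{i,i}$. The second fails for at most $8S\delta_in$ nodes, by Lemma D.2(b). The third fails for at most $8S\delta_in$ nodes, by Lemma D.2(c) applied to $g(u)$. Hence
$$\text{each }u\in A_i\text{ has at most }18S\delta_in\text{ errors }(u,v)\text{ with }v\in A_i.\tag{8}$$

Put $B_i=\bigcap_{i'\ge i}A_{i'}$ and $B_0=\emptyset$. Then $|V\setminus B_i|\le C_3S2^{-i}n$ for an absolute constant $C_3\ge1$. An error either has an endpoint outside $B_S$, or there is a least $i$ such that both endpoints lie in $B_i$. In the second case one endpoint lies outside $B_{i-1}$. By (8) and the symmetry of $X$ and $X'$, the number of errors is at most
$$2C_3S2^{-S}n^2+2\sum_{i=1}^SC_3S2^{1-i}n\cdot18S2^{i-S}n\ \le\ 74C_3S^32^{-S}n^2 .$$

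For the last assertion of the theorem, suppose first that $\gamma\ge C_3S2^{-S}$. Take the least $i\ge1$ with $C_3S2^{-i}\le\gamma$, and delete $V\setminus B_i$. Since $2^i\le2C_3S/\gamma$, statement (8) leaves at most $36C_3S^22^{-S}n/\gamma$ errors per row. For smaller $\gamma$ this bound exceeds $n$ and holds trivially.

### Step 5: Choosing $S$

Take the largest $S\ge1$ with $C_1S^3L^42^S<d$. Then $S\le\log d$ and $2^{-S}\le CS^3L^4/d$, so
$$74C_3S^32^{-S}\le C\,\frac{L^4\log^6d}{d}.$$
If there is no such $S$, then $\varepsilon(n,d)\ge1$ for a large enough constant, and any color-preserving bijection works. ∎

## Appendix E. Proof of Theorem 2.3

**A linear system.** Put $k=2100d$ and $m=8k$. Let $a_1,\dots,a_m\in\mathbb F_2^k$ be independent, each the sum of four independent uniform unit vectors. A given set of $s$ rows sums to zero only if its $4s$ indices can be grouped into equal pairs. This has probability at most $(4s/k)^{2s}$. For $s\le2d$,
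$$\binom ms(4s/k)^{2s}\le(128es/k)^s\le3^{-s}.$$
So we can fix rows of which any $2d$ are linearly independent.

For uniform $b\in\mathbb F_2^m$, a fixed $x$ satisfies more than $3m/4$ of the equations $\langle a_i,x\rangle=b_i$ with probability at most $e^{-m/8}<2^{-k}$. Fix $b$ for which no $x$ does.

**The graphs.** The nodes of $G_b$ are the pairs $(i,\alpha)$, where $\alpha$ is an assignment to the support of $a_i$ that satisfies equation $i$. Two nodes are adjacent if their assignments disagree on a shared variable. Define $G_0$ in the same way with $b=0$. Both graphs have the same number $n_0\le8m$ of nodes. The graph $G_0$ has an independent set of size $m$, while $G_b$ has none larger than $3m/4$.

Assume $n\ge8m$. Replace every node by $t=\lfloor n/n_0\rfloor\ge n/(16m)$ nonadjacent copies, and pad with isolated nodes. This gives graphs $X$ from $G_0$ and $X'$ from $G_b$, each on $n$ nodes.

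**Equivalence.** Let $H$ have at most $d$ edges and no isolated nodes. Group its homomorphisms according to the equation index assigned to each node. Each group involves at most $2d$ equations, and these have a common solution $x$. Translation by $x$ maps the group for $G_0$ bijectively onto the group for $G_b$. Hence
$$P_H(X)=t^{|V(H)|}P_H(G_0)=t^{|V(H)|}P_H(G_b)=P_H(X').$$
Each isolated node of $H$ only contributes a factor $n$. So $X$ and $X'$ are $d$-equivalent.

**Distance.** The graph $X$ has an independent set consisting of $tm$ copies and all the padding nodes. Its image under any bijection contains at least $tm$ nodes of $X'$ that are not padding. Let $x_v$ be the fraction of the copies of $v$ that the image contains, so that $\sum_vx_v\ge m$.

Keep each node $v$ of $G_b$ independently with probability $x_v$, and delete one endpoint of each remaining edge. The result is independent, so
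$$\sum_vx_v-\sum_{uv\in E(G_b)}x_ux_v\le3m/4.$$
The image therefore spans at least $t^2m/4\ge n^2/(1024m)$ edges of $X'$, while the original set spans none in $X$. Since $m=O(d)$, both claims follow. ∎
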